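\documentclass[11pt, a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Qpi}{Q^\pi}
\newcommand{\Vpi}{V^\pi}
\newcommand{\Api}{A^\pi}
\newcommand{\sigpi}{\sigma^2_\pi}
\newcommand{\Coin}{\operatorname{Coin}}

\title{\textbf{The Price of a Fork:\\ Variance Sampling, Branching Bisection,\\ and the Rollout Budget for Discovery}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li showed that, at a given state and with exact action values, observing an action of advantage $c$ takes $\Omega(c^2/\sigpi(s))$ draws, where $\sigpi$ is the policy variance. We give a two-sided discovery budget for a searcher who is told neither the state nor the values and pays for every rollout. There are three results. (i) Policy variance is an achievable \emph{discovery rate}. In any environment of horizon $T$, a procedure using $O(c^{-2}(\log T\log\log T)^2)$ expected rollouts returns each state--action pair with $|\Api|\ge c$ with probability at least $1/32$ of its contribution to the return variance. No monotonicity or sparsity is assumed. (ii) If the success rate is $v$ and actions of advantage at least $c$ contribute variance at least $\eta$, then finding an action of advantage at least $c/2$ at long horizons costs $(1+v(1-v)c^{-2}\log T)/\eta$ rollouts in the minimax sense, up to a factor $O(\log T(\log\log T)^2)$. For fixed $v$ and small fixed $c,\eta$, the cost is exactly of order $\log T$. (iii) Searches confined to trajectories drawn from the initial state, as existing bisection for pivotal tokens is, can need $\Omega(T)$ queries even with exact values.
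\end{abstract}

\section{Introduction}

A terminal reward does not say which of the $T$ decisions in a trajectory mattered. Li \cite{li} measures the importance of a state by its policy variance $\sigpi(s)=\E_{a\sim\pi}[\Api(s,a)^2]$. The main theorem of that paper includes the bound
\begin{equation}
\Prob_{a\sim\pi(\cdot|s)}\big(\Api(s,a)\ge c\big)\le\frac{\sigpi(s)}{\sigpi(s)+c^2},
\label{eq:li}
\end{equation}
which gives a discovery budget of $\Omega(c^2/\sigpi(s))$ draws. As an inequality about one draw, \eqref{eq:li} is sharp. As a budget it is only a necessary condition. It also presumes that the state has been chosen and that a good action is recognized on sight. Dropping these presumptions leaves two questions:

\begin{enumerate}[label=(Q\arabic*), leftmargin=*]
\item \textbf{Sufficiency.} If high-advantage actions carry variance somewhere in the tree of trajectories, how many rollouts suffice to find one?
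\item \textbf{Necessity.} How many rollouts must every adaptive search spend?
\end{enumerate}

The detector proposed in \cite{li} treats states one at a time, so its cost can be linear in $T$. The closest faster methods bisect a trajectory. OmegaPRM \cite{luo} does so to locate a first error. Pivotal Token Search \cite{phi4} does so to locate large changes in success probability, and finds them all when that probability is nearly monotone. The supporting theory concerns one fixed sequence of means: noisy binary search for monotone sequences \cite{kk,gp}, and change-point search, whose cost depends on the spacing of the jumps \cite{gt}. Samanta et al.\ \cite{samanta} quantify the benefit of knowing the improvable states, and assume an oracle that recognizes them. We know of no earlier guarantee sublinear in $T$ for arbitrary value functions.

Our starting point is that values form a martingale. A jump that is invisible from the two ends of one trajectory must therefore leave a trace on others. Section~\ref{sec:setup} fixes the model. Section~\ref{sec:upper} answers (Q1) with a bisection that moves between trajectories. Section~\ref{sec:budget} answers (Q2) with a lower bound that matches up to logarithms of $T$. Section~\ref{sec:implications} draws consequences for fork detection.

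\section{Setup: Policy Variance as a Measure on the Tree}
\label{sec:setup}

Consider an MDP with countable state and action sets, horizon $T$, initial state $s_0$ and terminal reward in $[0,1]$. States are full histories, and transitions may be stochastic. Fix a policy $\pi$ and put $v=\Vpi(s_0)$.

States and state--action pairs alternate along a tree of depth $2T$. We pad it with trivial steps to depth $2^L$, where $L=\lceil\log_2 2T\rceil$. A node $x$ has a visit probability $P(x)$ and a value $V(x)$, equal to $\Vpi$ at states and $\Qpi$ at pairs. Let $\Delta(x)$ be $V(x)$ minus the value of its parent. Thus $\Delta(s,a)=\Api(s,a)$.

A \emph{rollout} from $x$ runs $\pi$ to termination. It returns the path and a bit $R$ whose conditional mean is the terminal reward, so $\E R=V(x)$. Our algorithms start rollouts only at nodes they have already generated. The lower bounds also allow the searcher to write its own prefixes and to read the next-token distributions along returned paths.

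\begin{definition}[Discoverable variance]
For $c\in(0,1]$, let
\[
\eta_c\triangleq\sum_{(s,a):\,\Api(s,a)\ge c}P(s)\,\pi(a|s)\,\Api(s,a)^2 .
\]
\end{definition}

Martingale increments are orthogonal, so $\eta_c\le\sum_sP(s)\sigpi(s)\le v(1-v)$. Some restriction to large advantages is needed in any converse to \eqref{eq:li}, since all the variance may come from small ones.

\begin{definition}[Rollout budget]
$N^*(T,v,c,\eta)$ is the least $N$ for which some algorithm, using at most $N$ rollouts, outputs with probability at least $2/3$ a pair with $\Api(s,a)\ge c/2$ in every instance with horizon $T$, initial value $v$ and $\eta_c\ge\eta$.
\end{definition}

Logarithms are natural unless marked. The letter $C$ denotes absolute constants that may change between occurrences.

\section{Discovery Is Nearly Horizon-Free}
\label{sec:upper}

\subsection{Bisection Must Branch}

Call a search \emph{trajectory-bound} if it draws a bounded number of trajectories from $s_0$, reads exact values at prefixes of them, and outputs a step of one of them. Pivotal Token Search with exact values is of this form.

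\begin{proposition}[Hidden forks]
\label{prop:hidden}
Let $T\ge12$. For every trajectory-bound search with $N$ reads, there is a deterministic environment with $v=1/2$ and $\eta_{1/4}=1/48$ in which it finds an action of advantage at least $1/8$ with probability at most $(5N+2)/(T-11)$.
\end{proposition}

\begin{proof}
Appendix~\ref{app:hidden}.
\end{proof}

The way around this obstacle is an identity. Let $u$ be a node at the middle of a time interval, and let $x$ be its random descendant at the end of the interval. For any level $y$,
\begin{equation}
\E\big[(V(x)-y)^+\mid u\big]=\big(V(u)-y\big)+\E\big[(y-V(x))^+\mid u\big].
\label{eq:split}
\end{equation}
Weight each crossing of $y$ by its overshoot, and suppose that the interval starts below $y$ and $V(u)>y$. Then \eqref{eq:split} divides the weight of upward crossings of the whole interval between an upward crossing of the first half and \emph{downward} crossings of the second half. The latter lie on other trajectories, which can be reached by resampling from $u$. On a single step, integrating the overshoot over $y$ gives $\Delta^2/2$. This is the discrete form of the classical Tanaka and occupation formulas \cite{ry}. We turn it into a sampler that needs no knowledge of $V$.

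\subsection{Policy Variance Is a Discovery Rate}

Set
\begin{equation}
h=\Big\lceil\frac{160L(1+\log L)}{c}\Big\rceil,\qquad \varepsilon=\frac1{2h},\qquad\theta=5\varepsilon .
\label{eq:param}
\end{equation}
For a node $x$, a sign $\zeta$ and $z\in[0,1]$, the trial $\Coin(x,\zeta,z)$ runs a $\pm1$ walk from $0$. Each step uses a new rollout bit $R$ from $x$ and equals $+1$ with probability $(1+\zeta(R-z))/2$. The trial accepts on reaching $h$, and rejects as soon as a step lands at or below $0$.

\begin{lemma}[Overshoot coin]
\label{lem:coin}
Let $\mu=\zeta(V(x)-z)$. The trial accepts with probability in $[\mu^+,\mu^++\varepsilon]$ and uses at most $h$ rollouts in expectation.
\end{lemma}

\begin{proof}
Appendix~\ref{app:coin}; this is a gambler's-ruin computation.
\end{proof}

To \emph{race} two trials, add a third that accepts with probability $\varepsilon$. Repeatedly choose one of the three uniformly and perform it afresh, until one accepts. If the third wins, the whole procedure halts without output. Each trial wins with probability proportional to its acceptance probability. This is the Bernoulli race of \cite{dughmi} with a halting option.

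\paragraph{Branching bisection.}
\begin{enumerate}[leftmargin=*]
\item Draw two rollouts from $s_0$, and halt if their bits agree. Otherwise let $x$ be the leaf of the first. Put $\zeta=+1$ if its bit is $1$, and $\zeta=-1$ if not. Set $[l,r]=[0,2^L]$ and draw $y$ uniformly from $[0,1]$.
\item For $j=0,\dots,L-1$, let $u$ be the ancestor of $x$ at depth $m=(l+r)/2$, and let $z=y+\zeta j\theta$. Halt if $z\notin[0,1]$.
\begin{enumerate}
\item Race $\Coin(u,-\zeta,z)$ against $\Coin(u,\zeta,z)$. If the first wins, \emph{keep}: set $l\leftarrow m$.
\item If the second wins, race $\Coin(u,\zeta,z)$ against the following trial: draw a new rollout from $u$, take its node $x'$ at depth $r$, and perform $\Coin(x',-\zeta,z)$. If the first wins, \emph{cut}: set $(r,x)\leftarrow(m,u)$. If the second wins, \emph{flip}: set $(l,x,\zeta)\leftarrow(m,x',-\zeta)$.
\end{enumerate}
\item Return $x$.
\end{enumerate}

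\begin{theorem}[Variance sampling bound]
\label{thm:sample}
In every instance, branching bisection uses at most $2+24\,v(1-v)h^2$ rollouts in expectation. For every node $e$ with $|\Delta(e)|\ge c$,
\begin{equation}
\Prob(\text{the output is }e)\;\ge\;\tfrac1{32}\,P(e)\,\Delta(e)^2 .
\label{eq:sample}
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:sample}. The drift $j\theta$ absorbs the errors of the coins. The random level is unlikely to lie near the value of any of the at most $L$ relevant ancestors of $e$.
\end{proof}

Following \cite{li}, call $s$ a \emph{$\tau$-critical fork} if $\sigpi(s)\ge\tau$.

\begin{corollary}[Fork sampling]
\label{cor:fork}
With $c=\sqrt{\tau/2}$, for every $\tau$-critical fork $s$ the output is an action at $s$ with probability at least $P(s)\sigpi(s)/64$.
\end{corollary}

\begin{proof}
Actions with $|\Api|<c$ contribute at most $\tau/2$ to $\sigpi(s)$. Sum \eqref{eq:sample} over the others.
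\end{proof}

\section{The Rollout Budget Is Sharp up to Logarithms}
\label{sec:budget}

\begin{theorem}[Two-sided discovery budget]
\label{thm:budget}
There are absolute constants $C,\kappa,c_0>0$ such that the following hold for $T\ge16$ and $c,\eta\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every $v$,
\[
N^*(T,v,c,\eta)\le\frac C\eta\Big(1+\frac{v(1-v)}{c^2}(\log T\log\log T)^2\Big).
\]
\item If $c\le c_0$, $\eta\le\kappa v(1-v)$ and $T\ge c^{-13}$, then
\[
N^*(T,v,c,\eta)\ge\frac\kappa\eta\Big(1+\frac{v(1-v)}{c^2}\log T\Big).
\]
This holds already for deterministic transitions and deterministic binary rewards.
\item $N^*(T,v,c,\eta)\le C(c,\eta)\log T$, where $C(c,\eta)$ depends only on $c$ and $\eta$. Hence $N^*=\Theta(\log T)$ for fixed $v,c,\eta$ in the range of \textup{(ii)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (ii) and (iii) are proved in Appendices~\ref{app:lower} and~\ref{app:log}.

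For (i), run branching bisection $M=\lceil96/\eta\rceil$ times. By Theorem~\ref{thm:sample}, some output is a pair with $\Api\ge c$, except with probability $e^{-3}$. The expected number of outputs is at most $2v(1-v)M$.

Treat each output pair $(s,a)$ as an arm with sample $(1+R-R')/2$, where $R$ and $R'$ are rollout bits from $(s,a)$ and $s$. Its mean is $(1+\Api(s,a))/2$. Given $K$ arms with samples in $[0,1]$, median elimination \cite{emm} returns one within $\gamma$ of the best, with probability $1-\delta$, from $O(K\gamma^{-2}\log(1/\delta))$ samples. Apply it with $\gamma=c/4$ and $\delta=1/10$.

The expected total cost is at most $CM(1+v(1-v)h^2)$. Stop at ten times this bound. The failure probability is at most $e^{-3}+1/10+1/10<1/3$.
\end{proof}

The second-moment argument behind \eqref{eq:li}, summed over time, says that a trajectory contains an action of advantage at least $c$ with probability at most $\eta_c/c^2$. It therefore asks for order $c^2/\eta$ trajectories. Part (ii) shows that the worst-case number of rollouts is larger by a factor of order $c^{-2}+v(1-v)c^{-4}\log T$. Part (i) shows that nothing further is lost, apart from logarithms of $T$.

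\section{Algorithmic Implications}
\label{sec:implications}

\paragraph{Three ways to search.}
For fixed $v,c,\eta$, the worst-case dependence on the horizon is as follows.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Search} & \textbf{Access} & \textbf{Horizon cost}\\
\midrule
Testing every state of a trajectory & rollouts & at least $T$\\
Any trajectory-bound search & exact values & $\Omega(T)$ (Prop.~\ref{prop:hidden})\\
Branching search & rollouts & $\Theta(\log T)$ (Thm.~\ref{thm:budget})\\
\bottomrule
\end{tabular}
\end{center}
Screening states by the dispersion of the policy \cite{li} does not improve the first two rows in the worst case. The policy in Proposition~\ref{prop:hidden} is uniform at every state.

\paragraph{The value of a critic.}
With exact values, each coin can be simulated from one evaluation. The cost analysis of Appendix~\ref{app:sample} then gives $O(1+v(1-v)h)$ expected evaluations and rollouts per run, with the same guarantee \eqref{eq:sample}.

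\paragraph{Stochastic environments.}
Theorem~\ref{thm:sample} also covers jumps caused by the environment. These end at state nodes, whereas policy jumps end at state--action nodes. The type of the returned node thus tells which source of variance the step belongs to. Environmental noise does not change the upper bounds.

\section{Conclusion}

The variance carried by large advantages is a sufficient resource for finding them. Branching bisection reaches every such action at a rate at least proportional to its contribution, and the resulting budget is optimal at long horizons up to logarithms of $T$. Two gaps remain. When all parameters vary together, the bounds differ by a factor $\log T(\log\log T)^2$, and the constant in Theorem~\ref{thm:budget}(iii) is too large to close it. The lower bound also uses a large finite vocabulary and requires $T\ge c^{-13}$. Neither this exponent nor the numerical constants have been optimized.

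\appendix

\section{Proof of Proposition~\ref{prop:hidden}}
\label{app:hidden}

\emph{Hidden chains.} Both lower bounds use the following device. Take a finite Markov chain of labels with rational transition probabilities, whose final label determines a binary reward. Let $\pi$ be uniform on $K$ tokens, with $K$ a common multiple of the denominators. Independently at each state, assign labels to the $K$ children uniformly at random in exactly the prescribed proportions. Every realization is a deterministic environment whose values are those of the chain.

For a bounded number of paths, sampling these labels without replacement converges in total variation, as $K\to\infty$, to drawing each new child's label independently from the chain. We work in this limit. A bound on the average success probability then holds, up to an arbitrarily small error, for some fixed finite environment.

\emph{The instance.} Let $D=T-11$. The first step draws a hidden $J$ uniformly from $\{1,\dots,D\}$, and the value stays at $1/2$ through step $J$. In each of the next five steps it either rises by $1/10$ or drops to $1/4$ and waits. At step $J+6$, a value of $1/4$ moves to $0$ or $1/2$. In the last five steps of the horizon, a trajectory at $1/2$ rises in steps of $1/10$ or drops to $0$. The values $0$ and $1$ are absorbing. All probabilities are fixed by the martingale property.

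The only step with advantage at least $1/8$ goes from $1/4$ to $1/2$. It occurs with probability $\frac23\cdot\frac12$, so $\eta_{1/4}=1/48$.

\emph{The bound.} Reveal everything about the drawn trajectories except the times $J$ of those that contain this step. These times are independent and uniform. Before its last five steps, such a trajectory has value $1/2$ except at positions $J+1,\dots,J+5$. Simulate the search with the answer $1/2$ at those positions too. The simulated reads and output are independent of the hidden times. Each read hits an altered position with probability at most $5/D$, and the output is correct with probability at most $1/D$. If no read hits, the true run equals the simulated one. The success probability is therefore at most $(5N+1)/D$ in the limit. \qed

\section{Proof of Lemma~\ref{lem:coin}}
\label{app:coin}

The cases $\mu=\pm1$ are immediate. Otherwise let $p=(1+\mu)/2$ and $q=1-p$. The acceptance probability with upper barrier $i\ge1$ is
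\[
F_i(\mu)=\frac{p}{\sum_{k=0}^{i-1}(q/p)^k},
\]
and summing the series gives $F_i(\mu)-F_i(-\mu)=\mu$. For $\mu\le0$ we have $0\le F_i(\mu)\le1/(2i)$. These two facts give $\mu^+\le F_i(\mu)\le\mu^++1/(2i)$ for all $\mu$.

The walk reaches a site $i\in\{1,\dots,h-1\}$ with probability $F_i(\mu)$. From there it stops without returning to $i$ with probability
\[
F_{h-i}(\mu)+F_i(-\mu)\ge\mu+F_i(-\mu)=F_i(\mu).
\]
So each such site is visited at most once in expectation. Adding the first step gives at most $h$ expected steps. \qed

\section{Proof of Theorem~\ref{thm:sample}}
\label{app:sample}

\emph{Step 1: cost.} The two initial bits differ with probability $2v(1-v)$. After that, each trial of each race halts the procedure with conditional probability $\varepsilon/3$. The expected number of trials in the entire run is thus at most $3/\varepsilon=6h$. By Lemma~\ref{lem:coin}, each has conditional expected cost at most $h+1\le2h$. This gives the stated cost.

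\emph{Step 2: the invariant.} Fix $e$ at depth $t$ with $P(e)>0$ and $A=|\Delta(e)|\ge c$. Let $Y$ be the middle half of the segment between $V(e)$ and the value of its parent, so $|Y|=A/2$. Condition on a level $y\in Y$. By \eqref{eq:param}, $L\theta\le A/8$, so every threshold $z$ lies in $[0,1]$.

For $0\le j\le L$, let $[l_j,r_j]$ be the dyadic interval of length $2^{L-j}$ with $l_j<t\le r_j$. Let $m_j$ be its midpoint and $w_j$ the ancestor of $e$ at depth $l_j$. Define signs $\zeta_j$ and factors $\lambda_j$ as follows. Start with $\lambda_0=1$, and with $\zeta_0=+1$ if $y\ge v$ and $\zeta_0=-1$ otherwise. If $t\le m_j$, leave both unchanged. If $t>m_j$, put
\[
d_j=\zeta_j\big(V(w_{j+1})-y\big)-j\theta,\qquad
\lambda_{j+1}=\lambda_j\Big(1-\frac\theta{|d_j|}\Big)^+,\qquad
\zeta_{j+1}=\begin{cases}\zeta_j,&d_j\le0,\\-\zeta_j,&d_j>0,\end{cases}
\]
with $\lambda_{j+1}=0$ when $d_j=0$. These quantities depend only on $e$ and $y$. Induction gives
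\begin{equation}
\zeta_j\big(V(w_j)-y\big)\le j\theta .
\label{eq:side}
\end{equation}

Let $\rho_j(x)$ be the probability, given $y$, that after $j$ iterations the procedure holds the node $x$ and the sign $\zeta_j$. We claim that every descendant $x$ of $w_j$ at depth $r_j$ satisfies
\begin{equation}
\rho_j(x)\ge\lambda_jP(x)Z_j(x)^+,\qquad\text{where } Z_j(x)\triangleq\zeta_j\big(V(x)-y\big)-j\theta .
\label{eq:inv}
\end{equation}
For $j=0$ and $y\ge v$, we have $\rho_0(x)=P(x)V(x)(1-v)$ and $V(x)(1-v)\ge V(x)(1-y)\ge V(x)-y$. For $y<v$, we have $\rho_0(x)=P(x)(1-V(x))v$ and $(1-V(x))v\ge y-V(x)$. So \eqref{eq:inv} holds at $j=0$.

\emph{Step 3: one iteration.} Assume \eqref{eq:inv} at $j$. Let $u$ be a descendant of $w_j$ at depth $m_j$, and let $X$ be its random descendant at depth $r_j$. Put $d=Z_j(u)$ and $g=\E[Z_j(X)^-]$. The martingale property gives $\E[Z_j(X)^+]=d+g$. Summing \eqref{eq:inv}, the iteration begins with midpoint $u$ and sign $\zeta_j$ with probability at least $\lambda_jP(u)(d+g)$.

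If $d<0$, Lemma~\ref{lem:coin} shows that \emph{keep} has conditional probability at least
\begin{equation}
\frac{|d|}{|d|+2\varepsilon}\ge1-\frac\theta{|d|}.
\label{eq:keep}
\end{equation}

If $d>0$, the second race is reached with conditional probability at least $d/(d+2\varepsilon)$. Its three acceptance probabilities sum to at most $d+g+3\varepsilon$. The cutting trial accepts with probability at least $d$. The flipping trial draws a given $x'$ and accepts with probability at least $Z_j(x')^-P(x')/P(u)$. Since
\[
\frac d{d+2\varepsilon}\cdot\frac{d+g}{d+g+3\varepsilon}\ge1-\frac{5\varepsilon}d=1-\frac\theta d,
\]
we obtain, counting only runs that enter the iteration with sign $\zeta_j$,
\begin{align}
\Prob(\text{cut to }u)&\ge\lambda_jP(u)(d-\theta)^+,\label{eq:cut}\\
\Prob(\text{flip to }x')&\ge\lambda_j(1-\theta/d)^+P(x')Z_j(x')^- .\label{eq:flip}
\end{align}

Suppose $t\le m_j$. Then $Z_{j+1}(u)=d-\theta$, so \eqref{eq:cut} is \eqref{eq:inv} at $j+1$; there is nothing to prove when $d\le0$.

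Suppose $t>m_j$, and take $u=w_{j+1}$, so that $d=d_j$. If $d<0$, combine \eqref{eq:inv} and \eqref{eq:keep} with $Z_{j+1}\le Z_j$. If $d>0$, use \eqref{eq:flip} with $Z_{j+1}=-Z_j-(2j+1)\theta\le-Z_j$. If $d=0$, then $\lambda_{j+1}=0$. This proves \eqref{eq:inv} for all $j$.

\emph{Step 4: averaging over the level.} The node $w_L$ is the parent of $e$. Both of their values are at distance at least $A/4>L\theta$ from $y$. So \eqref{eq:side} forces $\zeta_L$ to be the sign of $\Delta(e)$, and $Z_L(e)\ge A/8$. Hence $\rho_L(e)\ge\lambda_LP(e)A/8$.

Each $|d_j|$ is the distance from $y$ to one of the two points $V(w_{j+1})\pm j\theta$. Thus there are at most $2L$ points $b$, not depending on $y$, such that
\[
\lambda_L\ge1-\sum_b\min\{1,\theta/|y-b|\}.
\]
The average of each summand over $Y$ is largest when $b$ is the center of $Y$. It then equals $(1+\log\xi)/\xi$, where $\xi=A/(4\theta)\ge16L(1+\log L)$. This function decreases for $\xi\ge1$, and is at most $1/(4L)$ at the stated lower bound. So $\lambda_L$ averages at least $1/2$ over $Y$, and
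\[
\Prob(\text{the output is }e)\ge\frac A2\cdot\frac12\cdot\frac{P(e)A}8=\frac{P(e)A^2}{32}.\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:budget}(ii)}
\label{app:lower}

We hide a few real jumps among many decoys. A real jump can be told from a decoy only after its time has been located, and each location costs order $c^{-2}\log T$ rollouts. Throughout, $c_0$ and $\kappa$ are sufficiently small.

\subsection{The instance}

Let $k=\lceil3/c\rceil$. A \emph{ladder} from $a$ to $a'\ge a$ with floor $f\le a$ has $k$ steps. At each step the value either rises by $(a'-a)/k$, or drops to $f$ and stays there, with the martingale probabilities. Its advantages are at most $c/3$.

Choose a rational $b\in[2c,2.4c]$ and put
\[
B=\Big\lfloor\frac1{200b^2}\Big\rfloor,\qquad D=\Big\lfloor\frac T{2B}\Big\rfloor-6,\qquad
\phi(S)=\tfrac12+\max\big\{-\tfrac14,\min\{\tfrac14,bS\}\big\}.
\]
Then $D\ge Tc^2\ge\max\{c^{-11},T^{11/13}\}$. The instance has three parts, padded to length $T$.

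\begin{enumerate}[leftmargin=*]
\item \emph{Prelude.} If $v\le1/2$, use a ladder from $v$ to $1/2$ with floor $0$. Otherwise use a ladder from $v$ to $1$ with floor $1/2$. Its moves are visible tokens, drawn by $\pi$ with the required probabilities. The values $0$ and $1$ are absorbing. The value $1/2$ is reached with probability $\omega=2\min\{v,1-v\}$, and leads to the next two parts. These form a hidden chain as in Appendix~\ref{app:hidden}.

\item \emph{Blocks.} There are $B$ blocks of $D+6$ steps, numbered from $0$ within each block. Step $0$ draws $J$ uniformly from $\{1,\dots,D\}$ and, independently, a type: \emph{real} with probability $\alpha$ and \emph{decoy} otherwise. A variable $U$ starts at $0$. In a real block it jumps to a fair sign at step $J+1$. In a decoy block it moves at steps $J+1,\dots,J+5$, each time rising by $1/5$ or dropping permanently to $-1$, as a martingale. In both cases its final value, the \emph{sign} of the block, is uniform on $\{\pm1\}$.

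\item \emph{Resolution.} With $S$ the sum of the $B$ signs, a ladder from $\phi(S)$ to $1$ with floor $0$ produces the reward.
\end{enumerate}

By symmetry the blocks start at value $1/2$. Within a block, the value is affine in $U$ with slope
\[
\beta=\tfrac12\E\big[\phi(S_-+1+S_+)-\phi(S_--1+S_+)\mid S_-\big]\in[0,b],
\]
where $S_-$ and $S_+$ are the sums of the earlier and later signs. Decoy advantages are at most $b/5<c/2$. So only real blocks contain an acceptable output.

By Chebyshev's inequality, each of $|S_-|$ and $|S_+|$ is at most $1/(10b)$ with probability at least $1/2$. When both are, $\phi$ is linear on the range involved. Hence $\beta\ge b/2\ge c$ with probability at least $1/2$, and
\[
\eta_c\ge\omega B\alpha c^2/4\ge10^{-4}\omega\alpha .
\]
Choose a rational $\alpha\in[10^4\eta/\omega,\,2\cdot10^4\eta/\omega]$. Then $\eta_c\ge\eta$ and $\alpha\le1/3$.

\subsection{Reduction to locating the moves}

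Suppose an algorithm uses $N$ rollouts. Add one rollout through its output and put $n=N+1$. Regard each rollout as a full path from the root, and discard repeated paths. The \emph{start} of a rollout is its last node shared with earlier paths. Tokens are independent of the hidden labels, so we count them as part of the algorithm's randomness. We also give the algorithm the \emph{outcome} of each rollout: the step at which it drops in the resolution ladder, if any.

An \emph{episode} is a visited node just after step $0$ of a block. It carries a time $J$ and a type. There are at most $nB$ episodes, which we number in order of creation. An episode is \emph{opened} if some rollout starts at a descendant of it just after one of the steps $J+1,\dots,J+4$ of its block. Let $O$ be the number of opened episodes. Write $\Prob_0$ and $\E_0$ for the law in which all types are decoy.

In an unopened episode, the visited edges at step $J+1$ lead to independent fair signs, whatever the type. We can therefore couple the true run with the all-decoy run by marking each episode real independently with probability $\alpha$. The runs coincide if no episode opened in the all-decoy run is marked. If the episode containing that run's output is also unmarked, the true run fails. Thus
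\begin{equation}
\Prob(\text{success})\le\alpha(\E_0O+1).
\label{eq:open}
\end{equation}

\subsection{Few episodes are opened}

Let $m=\lfloor\kappa_1c^{-2}\log D\rfloor$, with $\kappa_1$ a small absolute constant. We show that $\E_0O\le Cn/m$.

The \emph{exits} of an episode are its visited descendants at the end of its block. Call an episode \emph{heavy} if more than $m$ of the paths through it avoid its most used exit, and \emph{light} otherwise. A heavy episode stays heavy.

\emph{Heavy episodes.} A subtree carrying $n'$ paths contains at most $f(n')=(2n'/m-1)^+$ heavy episodes. We prove this by induction from the leaves. Since $f$ is superadditive, it suffices to treat a heavy episode whose exits carry $n_1\ge n_2\ge\cdots$ paths, with sum $n'$. If at least two of the $f(n_i)$ are positive, then $\sum_if(n_i)\le2n'/m-2$. If exactly one is, the same bound follows from $n_1\le n'-m$. If none is, it follows from $n'\ge m$. Adding the episode itself gives at most $f(n')$. So at most $2n/m$ episodes are heavy.

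\emph{Sensitivity of an outcome.} On the resolution ladder let $a_i=\phi+(1-\phi)i/k$. A rollout that is still climbing at position $i$ reaches the top with probability $a_i$. For $j\ge i$, it drops at step $j+1$ with probability $a_i(1-\phi)/(ka_ja_{j+1})$. On $\phi\in[1/4,3/4]$, the logarithm of each of these probabilities has derivative at most $16$ in absolute value. Replacing one block sign by $0$ therefore changes every outcome probability by a factor in $[e^{-16b},e^{16b}]$. A rollout that starts after a drop has a known outcome.

\emph{Light episodes.} Fix an episode number, and call that episode $E$ if it is created. Condition on the algorithm's randomness and on the random numbers that generate the block variables outside $E$. Follow the run, stopping just before any rollout that would make $E$ heavy.

If $2m+1$ paths have passed through $E$, some exit has at least $m+1$ of them. At that moment, append the sign of this exit to the transcript of outcomes. While $E$ is light, this exit remains the most used, so at most $m$ later paths through $E$ avoid it. Hence at most $3m+1$ outcomes involve a sign of $E$ that is not yet in the transcript.

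Define a reference law $\mathbb Q$ on $J$ and the transcript. It generates those outcomes with the sign of $E$ replaced by $0$, makes the appended sign a fair coin, and generates all other outcomes by the true rule. Under $\mathbb Q$, the transcript is independent of $J$. Each rollout that starts below $E$, before the end of its block, creates a new exit. So there are at most $m$ such rollouts, and
\[
\mathbb Q(E\text{ is opened in the stopped run})\le4m/D.
\]

Under $\Prob_0$, given $J$ and the past, each of the altered outcomes has a mixture of the laws for signs $\pm1$. Its likelihood ratio against $\mathbb Q$ thus has conditional second moment at most $1+(e^{16b}-1)^2\le1+Cc^2$. The appended sign contributes a factor at most $2$. The full likelihood ratio $\Lambda$ therefore satisfies
\[
\E_{\mathbb Q}\Lambda^2\le2(1+Cc^2)^{3m+1}\le CD^{0.04}
\]
when $\kappa_1$ is small. By Cauchy--Schwarz,
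\[
\Prob_0(E\text{ is opened and ends light})\le C\sqrt m\,D^{-0.48}.
\]
Finally, $Bm^{3/2}\le Cc^{-5}(\log D)^{3/2}\le CD^{5/11}(\log D)^{3/2}\le CD^{0.48}$. Summing over the $nB$ episode numbers and adding the heavy episodes gives $\E_0O\le Cn/m$.

\subsection{The two terms of the bound}

By \eqref{eq:open} and $\alpha\le1/3$, success probability $2/3$ requires
\[
n\ge\frac m{C\alpha}\ge\frac{v(1-v)\log T}{Cc^2\eta}.
\]
For small $\kappa$ the right side exceeds $2$, so $N=n-1$ obeys a bound of the same form. This proves (ii) when $v(1-v)\ge c^2$.

Otherwise $\eta\le\kappa c^2$, and it remains to show $N\ge1/(C\eta)$. We adapt the two-point fork of \cite{li}. Let the first token be uniform on a large vocabulary, in which a random subset of rational density $q\in[8\eta,16\eta]$ is special. A special token leads to value $1/2$, followed by a fair move to $0$ or $1$. So $\eta_c\ge q/8\ge\eta$.

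Every other token leads to the value $v'=(v-q/2)/(1-q)\in[0,1]$, followed by a visible ladder to $1$ with floor $0$. Since $|v'-v|\le q<c/2$, every acceptable output lies on a path with a special first token. The probability that one of $n$ paths has such a token is at most $nq+o(1)$ as the vocabulary grows. Hence $n\ge1/(24\eta)$. \qed

\section{Proof of Theorem~\ref{thm:budget}(iii)}
\label{app:log}

Put $w=c/32$. We first adapt backtracking binary search \cite{frpu,kk} to values that need not be monotone.

\begin{lemma}[Approximate crossing]
\label{lem:cross}
Let $x_0,\dots,x_n$ be a path with values $V_t=V(x_t)$ and $V_0<y\le V_n$. With $O(w^{-2}\log2n)$ rollouts one can find, with probability at least $1/60$, an index $t$ such that $|V_t-y|<w$ or $V_{t-1}<y\le V_t$.
\end{lemma}

\begin{proof}
Pad to $n=2^\ell$ by repeating $x_n$. Call $[l,r]$ \emph{valid} if $V_l<y\le V_r$. Keep a stack of intervals, initially holding $[0,n]$, for $M=8(\ell+1)$ steps. At each step estimate the values at the two ends and the rounded midpoint of the top interval. Each estimate has error less than $w$, except with probability $1/300$. If the interval appears valid, push the half that appears valid; a unit interval is pushed again. Otherwise pop it, unless it is the bottom one.

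Let $\Phi$ be the number of valid intervals on the stack minus the number of invalid ones. A step with three correct comparisons to $y$ increases $\Phi$ by one. Any other step decreases it by at most one. If at most $M/4$ steps have a wrong comparison, then finally $\Phi>\ell$. The stack holds at most $\ell$ non-unit intervals, followed by copies of one unit interval, so that unit interval is valid.

With probability at least $0.92$, at most $M/8$ steps have an inaccurate estimate. On that event, either the top interval ends as a valid unit interval, or at least $M/8$ steps query a value at distance less than $w$ from $y$. With equal probabilities, output the right end of the top interval or a uniform choice among the $3M$ queries. This succeeds with probability at least $0.92/48>1/60$.
\end{proof}

Call a state--action node with $\Delta\ge c$ a \emph{target}. The \emph{oscillation} of a path segment is the largest number of time intervals with disjoint interiors across each of which the value changes by at least $w$. Call $x$ \emph{$(k,p)$-good} if, with probability at least $p$, a continuation from $x$ reaches a later target and has oscillation at most $k$ up to and including the first one. No node is $(0,p)$-good for $p>0$.

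\emph{Step 1: the root is good.} The first target on a path contributes at most $1$ to the sum of squared increments. Later steps contribute at most $1/4$ in conditional expectation. So a target occurs with probability at least $\eta/2$.

Consider the successive stopping times at which the value has moved by at least $w/2$ since the previous one. By orthogonality, their expected number is at most $1/w^2$. Each interval $[a,b]$ counted in the oscillation has one of them in $(a,b]$. By Markov's inequality, the root is $(k_0,\eta/4)$-good with $k_0=\lceil4/(w^2\eta)\rceil$.

\emph{Step 2: one round.} A \emph{round} from $x$ draws a continuation $x_0=x,x_1,\dots$ and a uniform level $y\in[0,1]$. It applies Lemma~\ref{lem:cross} or its mirror image, chosen at random, and returns the resulting node $x_t$. We claim that if $x$ is $(k,p)$-good, then with probability at least $pw^2/120$ the round returns a target or a $(k-1,p')$-good node, where $p'=p^2w/8$.

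Let $G$ be the event in the definition of goodness, and let $M_t=\Prob(G\mid x_t)$. Let $\nu$ be the first time with $|V_\nu-V_0|\ge8w$. This time comes no later than the first target after $x$. So $\E[M_\nu;\nu<\infty]\ge p$, and the event $\{\nu<\infty,\ M_\nu\ge p/2\}$ has probability at least $p/2$.

Given $x_\nu$, optional stopping shows that with probability at least $w$ the value never afterwards retreats from $V_\nu$ towards $V_0$ by $w$ or more. By the maximal inequality, $M$ falls below $p'$ and later reaches $p/2$ with probability at most $2p'/p=pw/4$. Hence, with probability at least $pw/4$, the time $\nu$ is finite, there is no such retreat, and $M_t\ge p'$ for all $t\le\nu$. Fix such a path.

If $x_\nu$ is a target, then $V_t<V_0+8w$ before time $\nu$ and $V_t>V_0+23w$ from then on. For $y-V_0\in[9w,22w]$, the only index allowed by Lemma~\ref{lem:cross} is $\nu$.

If $x_\nu$ is not a target, assume $V_\nu>V_0$; the other case is the mirror image. For $y-V_0\in[2w,6w]$, every allowed index has $t\le\nu$ and $V_t-V_0>w$. None of $x_1,\dots,x_t$ is a target, and $[0,t]$ uses one unit of oscillation. Since $M_t\ge p'$, the node $x_t$ is $(k-1,p')$-good.

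In both cases the level, the orientation and the search all succeed with probability at least $4w\cdot\frac12\cdot\frac1{60}$. This proves the claim.

\emph{Step 3: iteration.} Perform $k_0$ rounds, starting at the root and continuing each time from the node just returned; stop early at a leaf. By the claim, some returned node is a target with probability at least a positive number depending only on $c$ and $\eta$. Repeating this $O_{c,\eta}(1)$ times raises the probability to $9/10$. Select among the returned pairs by median elimination, as in part (i). The total cost is $O_{c,\eta}(\log T)$. \qed

\end{document}
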